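\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\vg}{{\mathbf{g}}}
\newcommand{\vu}{{\mathbf{u}}}
\newcommand{\vv}{{\mathbf{v}}}
\newcommand{\vw}{{\mathbf{w}}}
\newcommand{\vx}{{\mathbf{x}}}
\newcommand{\vA}{{\mathbf{A}}}
\newcommand{\vC}{{\mathbf{C}}}
\newcommand{\vD}{{\mathbf{D}}}
\newcommand{\vE}{{\mathbf{E}}}
\newcommand{\vF}{{\mathbf{F}}}
\newcommand{\vG}{{\mathbf{G}}}
\newcommand{\vH}{{\mathbf{H}}}
\newcommand{\vI}{{\mathbf{I}}}
\newcommand{\vJ}{{\mathbf{J}}}
\newcommand{\vP}{{\mathbf{P}}}
\newcommand{\vQ}{{\mathbf{Q}}}
\newcommand{\vR}{{\mathbf{R}}}
\newcommand{\vV}{{\mathbf{V}}}
\newcommand{\vW}{{\mathbf{W}}}
\newcommand{\vX}{{\mathbf{X}}}
\newcommand{\vY}{{\mathbf{Y}}}
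\newcommand{\vZ}{{\mathbf{Z}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vone}{{\mathbf{1}}}
\newcommand{\oX}{\overline{\vX}}
\newcommand{\oY}{\overline{\vY}}
\newcommand{\T}{\intercal}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\tn}[1]{{|\!|\!| #1 |\!|\!|}}

\begin{document}
\title{A Short Proof of Linear Convergence for the Robust Compressed Push-Pull Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression lowers the communication cost of decentralized optimization, but it tends to make convergence proofs long. We give a short, self-contained proof of a theorem of Liao, Li and Pu: the robust compressed push-pull method (RCPP) converges linearly over directed networks, under both relative and absolute compression errors, when the objective is smooth and satisfies the Polyak-{\L}ojasiewicz condition. RCPP consists of two copies of one compressed gossip recursion. We estimate that recursion once, in a discounted $\ell^2$ norm over time, and the theorem then follows from a single scalar inequality. The proof covers every step-size allowed by the original theorem and gives a better rate.
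\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, communication compression, directed graph, gradient tracking, small-gain argument.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{onsider} $n\ge 2$ agents that communicate over a directed network and cooperate to solve
\begin{equation}\label{problem}
\min_{\vx\in\RR^p}~ f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
where the function $f_i:\RR^p\to\RR$ is private to agent $i$.

With a constant step-size, distributed gradient descent \cite{NO} generally solves \eqref{problem} only approximately. Gradient tracking \cite{Xu,NOS} removes the bias, and the Push-Pull/AB method \cite{XK,PushPull} implements it on directed graphs. To shorten the messages, one can compress the difference between a variable and a reference point \cite{Choco,Choco2,CGT,CPP}, which controls relative errors. One can also rescale the input of the compressor \cite{Kaji}, which controls absolute errors. Liao, Li and Pu \cite{RCPP} combined these techniques in RCPP and proved linear convergence under the Polyak-{\L}ojasiewicz (PL) condition.

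Their proof derives four coupled recursions for squared errors and merges them with a descent inequality into a five-term Lyapunov function. The only other proof of the theorem that we know, in the extended version \cite{RCPP2}, takes the same route. More recent analyses of compression under the PL condition, such as \cite{Wang,CED}, concern different algorithms. In particular, \cite{Wang} allows both kinds of error, but works on undirected graphs and again uses a five-term Lyapunov function.

In this paper, we estimate whole trajectories instead of single iterations. In a discounted $\ell^2$ norm, the consensus and tracking errors are small multiples of the size $y$ of the gradient trackers. The descent inequality bounds $y$ by those same errors. Hence $y\le 0.97\,y$ up to a geometrically decaying term, which proves the theorem.

The tools have a history. Nedi\'c, Olshevsky and Shi \cite{NOS} proved linear convergence of uncompressed gradient tracking by such a small-gain argument, using a weighted supremum norm and strong convexity. Sums of squared errors over time appear in \cite{Xu}, and exponential weighting is classical in control \cite{DV}. Compressed gossip is treated as a separate component in \cite{Choco,Choco2}; see also the modular approach of \cite{CB}. Our descent inequality is the standard one of \cite[Lemma 2]{PAGE}. The error measures, the type of contraction norm and the one-step compressor estimate follow \cite{RCPP,CPP,CGT}. We prove all the estimates that we use.

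The paper contributes the following.
\begin{itemize}
\item One lemma on compressed gossip handles both the decision variables and the gradient trackers. Compression enters the analysis nowhere else.
\item The main theorem of \cite{RCPP} follows with its printed step-size bounds and rate, without choosing Lyapunov weights or parameters in Young's inequality.
\item The same proof gives a larger step-size region and a smaller convergence factor.
\end{itemize}
Table~\ref{table} sets the two proofs side by side.

\begin{table}[t]
\centering
\caption{Two proofs of linear convergence for RCPP.}
\label{table}
\begin{tabular}{@{}lcc@{}}
\hline
 & \cite{RCPP} & this paper\\
\hline
updates of $\vX$ and $\vY$ & treated separately & one lemma\\
final step & Lyapunov function & scalar inequality\\
step-size bounds$^{*}$ & 21 & 4\\
$\gamma_x$ restricted by $\gamma_y$ & yes & no\\
gap between rate and $1$ & $1-\tilde\rho$ & at least $2(1-\tilde\rho)$\\
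\hline
\multicolumn{3}{@{}l}{$^{*}$Upper bounds on $\hl,\gamma_x,\gamma_y$ other than $\gamma_x,\gamma_y\le1$.}
\end{tabular}
\end{table}

Section~\ref{Sec:Form} lists the assumptions and Section~\ref{Sec:RCPP} describes the method. Section~\ref{Sec:CA} contains the results and Section~\ref{Sec:Concl} concludes. The proofs are in the Appendix. Since the algorithm is unchanged, we refer to \cite{RCPP} for experiments.

\subsection{Notation}
Row $i$ of a matrix such as $\vX\in\RR^{n\times p}$ belongs to agent $i$, and row $i$ of $\nabla\vF(\vX)$ is the gradient of $f_i$ at that row. Points and gradients are written as rows when convenient. The all-ones column is $\vone$. The Euclidean, Frobenius and spectral norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_2$. A norm $\norm{\cdot}_W$ on $\RR^n$ extends to $\RR^{n\times p}$ by summing the squared norms of the columns and taking the square root. For an $n\times n$ matrix acting from the left, $\norm{\cdot}_W$ denotes the operator norm.

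A nonnegative matrix $\mathbf B$ defines a digraph with an edge from $j$ to $i$ whenever $\mathbf B_{ij}>0$. We write $\mathcal R_{\mathbf B}$ for the set of nodes from which every node can be reached.

\section{Problem Formulation}\label{Sec:Form}
We work under the three assumptions of \cite{RCPP}.

\subsection{Communication graphs and objective functions}
\begin{assumption}\label{A:net}
The nonnegative matrices $\vR,\vC\in\RR^{n\times n}$ are supported on the communication graph and satisfy $\vR\vone=\vone$, $\vone^\T\vC=\vone^\T$ and $\mathcal R_{\vR}\cap\mathcal R_{\vC^\T}\ne\emptyset$.
\end{assumption}
Thus $\vR$ and $\vC^\T$ are transition matrices of Markov chains, each with a single closed class. Denote their stationary distributions by $\vu_R/n$ and $\vu_C/n$. The two classes intersect, so $\vu_R^\T\vu_C>0$. Define the projections
\[
\Pi_R=\vI-\tfrac1n\vone\vu_R^\T,\qquad \Pi_C=\vI-\tfrac1n\vu_C\vone^\T .
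\]
For $\vW\in\{\vR,\vC\}$ they satisfy
\begin{equation}\label{commute}
\Pi_W(\vI-\vW)=(\vI-\vW)\Pi_W=\vI-\vW .
\end{equation}

\begin{assumption}\label{A:fun}
Every $\nabla f_i$ is $L$-Lipschitz. The function $f$ has a minimum value $f^*$, and there is $\mu>0$ with $\norm{\nabla f(\vx)}^2\ge2\mu(f(\vx)-f^*)$ for all $\vx$.
\end{assumption}

\subsection{The compression assumption}
\begin{assumption}\label{A:comp}
There are $C,\sigma^2,\sigma_r^2\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $\vx\in\RR^p$, the random map $\cC$ obeys
\begin{align*}
\EE\norm{\cC(\vx)-\vx}^2&\le C\norm{\vx}^2+\sigma^2,\\
\EE\norm{\cC(\vx)/r-\vx}^2&\le(1-\delta)\norm{\vx}^2+\sigma_r^2 .
\end{align*}
\end{assumption}
As usual, $\cC$ acts on matrices row by row, and at each call the bounds hold conditionally on everything computed earlier.

\section{The Robust Compressed Push-Pull Method}\label{Sec:RCPP}
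We first isolate the recursion that RCPP runs twice, and then express the method through it.

\subsection{Compressed gossip with dynamic scaling}
Fix $\vW\in\{\vR,\vC\}$, $\alpha\in(0,1/r]$, $\gamma\in(0,1]$ and scales $s_k>0$. Given inputs $\vD^k$, a state $\vZ^k$ and a reference point $\vH^k$ are updated by
\begin{equation}\label{gossip}
\begin{aligned}
\vE^k&=\vZ^k+\vD^k-\vH^k,\\
\vQ^k&=s_k\,\cC(\vE^k/s_k),\\
\vH^{k+1}&=\vH^k+\alpha\vQ^k,\\
\vZ^{k+1}&=\vZ^k+\vD^k-\gamma(\vI-\vW)(\vH^k+\vQ^k).
\end{aligned}
\end{equation}
Here $\vZ^0$ is given and $\vH^0=\mathbf 0$. The input $\vD^k$ is square integrable and may depend on anything computed before $\vQ^k$.

\subsection{RCPP as two gossip recursions}
Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ contain the nonnegative step-sizes. RCPP starts from any $\vX^0$ and from $\vY^0=\nabla\vF(\vX^0)$. Iteration $k$ executes \eqref{gossip} with the first row below, and then with the second:
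\[
\begin{array}{ccccc|l}
\vZ&\vH&\vW&\alpha&\gamma&\text{input}\\ \hline
\vX&\vH_x&\vR&\alpha_x&\gamma_x&\vD_x^k=-\Lambda\vY^k\\
\vY&\vH_y&\vC&\alpha_y&\gamma_y&\vD_y^k=\nabla\vF(\vX^{k+1})-\nabla\vF(\vX^k)
\end{array}
\]
This is Algorithm~1 of \cite{RCPP}. That algorithm also stores $\vR\vH_x^k$ and $\vC\vH_y^k$, so that only compressed messages are sent. By induction, Assumptions~\ref{A:fun} and~\ref{A:comp} make all iterates square integrable.

Put $\oX^k=\frac1n\vu_R^\T\vX^k$ and $\oY^k=\frac1n\vone^\T\vY^k$. Since $\vu_R^\T(\vI-\vR)$ and $\vone^\T(\vI-\vC)$ vanish,
\begin{equation}\label{means}
\oX^{k+1}=\oX^k-\tfrac1n\vu_R^\T\Lambda\vY^k,\quad
\oY^k=\tfrac1n\vone^\T\nabla\vF(\vX^k).
\end{equation}

\section{Convergence Analysis}\label{Sec:CA}
Disagreement is measured in norms adapted to the matrices $\vW_\gamma=\vI-\gamma(\vI-\vW)$.

\begin{definition}\label{Def}
An inner-product norm $\norm{\cdot}_W$ on $\RR^n$ is \emph{admissible for $\gamma$}, with constants $\kappa_W\ge1$ and $\theta_W\in(0,1]$, if $\norm{\vv}\le\norm{\vv}_W\le\kappa_W\norm{\vv}$ for all $\vv$ and
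\[
\norm{\Pi_W}_W=1,\qquad \norm{\Pi_W\vW_\gamma}_W\le1-\theta_W\gamma .
\]
We then write $a_W=\norm{\vI-\vW}_W$.
\end{definition}
These are the properties of the norms that \cite{RCPP} takes from \cite[Lemma 3]{CPP}, where $\kappa_W$ is called $\delta_{W,2}$. Our results hold for any admissible norms.

\begin{lemma}\label{Lem:norm}
Let Assumption~\ref{A:net} hold and let $\vW\in\{\vR,\vC\}$.

(a) For each $\bar\gamma\in(0,1)$, some norm is admissible for all $\gamma\in(0,\bar\gamma]$ with fixed constants. If the closed class is aperiodic, for instance if $\vW$ has a positive diagonal, then $\bar\gamma=1$ is allowed.

(b) Every admissible norm has $\theta_W\le a_W$ and $\norm{\vu_W}\le\sqrt n\,\kappa_W$.
\end{lemma}
\begin{proof}
See Appendix~\ref{Pf:norm}.
\end{proof}

From now on, $\norm{\cdot}_R$ is admissible for $\gamma_x$ and $\norm{\cdot}_C$ is admissible for $\gamma_y$. The optimization, consensus and tracking errors are
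\begin{gather*}
\Omega_o^k=\EE f(\oX^k)-f^*,\\
\Omega_c^k=\EE\norm{\Pi_R\vX^k}_R^2,\qquad
\Omega_g^k=\EE\norm{\Pi_C\vY^k}_C^2 .
\end{gather*}
Let $\hl=\max_i\lambda_i>0$ and $\ol=\frac1n\vu_R^\T\Lambda\vu_C$. As in \cite{RCPP}, we assume $\ol\ge M\hl$ for some $M>0$. We abbreviate
\[
\nu=\frac{\norm{\vu_C}}{\sqrt n},\qquad N=\frac{\norm{\vu_R}\norm{\vu_C}}{nM},
\]
and $\omega_x=\alpha_xr\delta$, $\omega_y=\alpha_yr\delta$. The Cauchy--Schwarz inequality gives $N\ge1$.

Next we define the norm on trajectories. Fix $0<\rho<c<1$ and let $s_k^2=c_0c^k$ with $c_0>0$. For a random sequence $\vZ=(\vZ^k)$ and a horizon $K\ge0$, set
\[
\tn{\vZ}=\Big(\sum_{k=0}^K\rho^{K-k}\,\EE\norm{\vZ^k}_F^2\Big)^{1/2},
\]
and define $\tn{\vZ}_W$ in the same way from $\norm{\cdot}_W$. These are $L^2$ norms, so they obey the triangle inequality. For finite quantities $A,B$ that depend on $K$, write
\[
A\preceq B\quad\text{if}\quad A\le B+\Gamma c^{K/2}\ \text{ for all }K,
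\]
with $\Gamma$ independent of $K$. This notation hides an additive term only, never a factor.

Two facts will be used. First, the shifted sequence $\vZ^+=(\vZ^{k+1})$ satisfies $\rho\tn{\vZ}^2\le\tn{\vZ^+}^2+\rho^{K+1}\EE\norm{\vZ^0}_F^2$. Hence
\begin{equation}\label{shift}
\sqrt\rho\,\tn{\vZ}\preceq\tn{\vZ^+},
\end{equation}
and likewise for $\tn{\cdot}_W$. Second,
\begin{equation}\label{scale}
\sum_{k=0}^K\rho^{K-k}s_k^2\le\frac{c_0\,c^{K+1}}{c-\rho}.
\end{equation}

The key lemma bounds the disagreement and the increments of compressed gossip by its input.

\begin{lemma}\label{Lem:gossip}
Let Assumptions~\ref{A:net} and~\ref{A:comp} hold. Consider \eqref{gossip} with a norm admissible for $\gamma$, and put $\omega=\alpha r\delta$. If
\[
48\sqrt C\,\kappa_Wa_W^2\gamma\le\theta_W\omega,\qquad
\rho\ge1-\tfrac12\min\{\theta_W\gamma,\omega\},
\]
then
\begin{align}
\tn{\Pi_W\vZ}_W&\preceq\frac{3\kappa_W}{\theta_W\gamma}\,\tn{\vD},\label{gain1}\\
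\tn{\vZ^+-\vZ}&\preceq\frac{4\kappa_Wa_W}{\theta_W}\,\tn{\vD}.\label{gain2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{Pf:gossip}.
\end{proof}

In the other direction, descent bounds the trackers by the two scaled disagreements
\[
\xi=\nu L\,\tn{\Pi_R\vX}_R,\qquad \eta=N\,\tn{\Pi_C\vY}_C .
\]

\begin{lemma}\label{Lem:descent}
Let Assumptions~\ref{A:net}--\ref{A:comp} hold. If $\ol L\le\frac12$ and $\rho\ge1-\mu\ol$, then
\begin{align}
\tn{\vY}&\preceq\sqrt2\,(\xi+\eta)+2\eta,\label{Ybound}\\
\Omega_o^{K+1}&\le\rho^{K+1}\Omega_o^0+\frac{\ol\,(\xi+\eta)^2}{2\norm{\vu_C}^2}.\label{Obound}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{Pf:descent}.
\end{proof}

Together, the two lemmas give the main result. A bound with $C=0$ in its denominator is read as $+\infty$.

\begin{theorem}\label{Thm}
Let Assumptions~\ref{A:net}--\ref{A:comp} hold, with $\alpha_x,\alpha_y\in(0,1/r]$, $\gamma_x,\gamma_y\in(0,1]$ and $\ol\ge M\hl>0$. Suppose that
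\begin{gather}
\gamma_x\le\frac{\theta_R\,\omega_x}{48\sqrt C\,\kappa_Ra_R^2},\qquad
\gamma_y\le\frac{\theta_C\,\omega_y}{48\sqrt C\,\kappa_Ca_C^2},\label{condg}\\
\hl L\le\frac{\theta_R}{15\kappa_R}
\min\Big\{\frac{\gamma_x}{\nu},\ \frac{\theta_C\gamma_y}{4N\kappa_Ca_R}\Big\}.\label{condl}
\end{gather}
Define
\[
\rho=1-\min\Big\{\mu\ol,\frac{\theta_R\gamma_x}2,\frac{\theta_C\gamma_y}2,\frac{\omega_x}2,\frac{\omega_y}2\Big\}.
\]
If $s_k^2=c_0c^k$ with $c\in(\rho,1)$, then $\Omega_o^k$, $\Omega_c^k$ and $\Omega_g^k$ are all $\mathcal O(c^k)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{Pf:Thm}.
\end{proof}

A comparison of constants shows that this contains the original theorem.

\begin{corollary}[{\cite[Theorem 1]{RCPP}}]\label{Cor}
Let Assumptions~\ref{A:net}--\ref{A:comp} hold, with $\alpha_x,\alpha_y\in(0,1/r]$, $\gamma_x,\gamma_y\in(0,1]$ and $\ol\ge M\hl>0$. Suppose that $\hl,\gamma_x,\gamma_y$ obey the bounds of \cite[Theorem 1]{RCPP}, or merely the five of them reproduced in \eqref{S1}--\eqref{S4} below. Define
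\[
\tilde\rho=1-\min\Big\{\frac{M\hl\mu}2,\frac{\theta_R\gamma_x}{16},\frac{\theta_C\gamma_y}8,\frac{\omega_x}4,\frac{\omega_y}{16}\Big\}.
\]
If $s_k^2=c_0c^k$ with $c\in(\tilde\rho,1)$, then $\Omega_o^k$ and $\Omega_c^k$ are $\mathcal O(c^k)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{Pf:Cor}.
\end{proof}

\begin{remark}
The $\ell^2$ norm suits the PL condition because the descent inequality telescopes in it. As a result, \eqref{Ybound} contains no factor depending on $L/\mu$, and $\mu$ affects the rate but not the step-sizes.
\end{remark}

\section{Conclusions}\label{Sec:Concl}
The linear convergence of RCPP rests on two estimates: a bound on the response of compressed gossip to its input, and the descent inequality for an inexact gradient step. In a discounted $\ell^2$ norm they combine into one scalar inequality. This recovers the theorem of \cite{RCPP} in full, with weaker step-size conditions and a better rate.

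\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, pp. 48--61, 2009.
\bibitem{Xu} J. Xu, S. Zhu, Y. C. Soh, and L. Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015, pp. 2055--2060.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, pp. 2597--2633, 2017.
\bibitem{XK} R. Xin and U. A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol. 2, no. 3, pp. 315--320, 2018.
\bibitem{PushPull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push--pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 1, pp. 1--16, 2021.
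\bibitem{Choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019, pp. 3478--3487.
\bibitem{Choco2} A. Koloskova, T. Lin, S. U. Stich, and M. Jaggi, ``Decentralized deep learning with arbitrary communication compression,'' in \emph{Proc. ICLR}, 2020.
\bibitem{CGT} Y. Liao, Z. Li, K. Huang, and S. Pu, ``A compressed gradient tracking method for decentralized optimization with linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 10, pp. 5622--5629, 2022.
\bibitem{CPP} Z. Song, L. Shi, S. Pu, and M. Yan, ``Compressed gradient tracking for decentralized optimization over general directed networks,'' \emph{IEEE Trans. Signal Process.}, vol. 70, pp. 1775--1787, 2022.
\bibitem{Kaji} Y. Kajiyama, N. Hayashi, and S. Takai, ``Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 3, pp. 1254--1261, 2021.
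\bibitem{RCPP} Y. Liao, Z. Li, and S. Pu, ``A linearly convergent robust compressed push-pull method for decentralized optimization,'' arXiv:2303.07091, 2023.
\bibitem{RCPP2} Y. Liao, Z. Li, S. Pu, and T.-H. Chang, ``A robust compressed push-pull method for decentralized nonconvex optimization,'' arXiv:2408.01727, 2024.
\bibitem{Wang} H. Wang, M. Liwang, Y. Hong, K. H. Johansson, and X. Yi, ``Unified communication compression beyond global error bounds for distributed nonconvex optimization,'' arXiv:2604.10615, 2026.
\bibitem{CED} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
\bibitem{DV} C. A. Desoer and M. Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.
\bibitem{CB} G. Carnevale and N. Bastianello, ``Modular distributed nonconvex learning with error feedback,'' arXiv:2503.14055, 2025.
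\bibitem{PAGE} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{Lem:norm}}\label{Pf:norm}
We omit the subscript on $\Pi,\kappa,\theta,a$, and put $\vJ=\vI-\Pi$.

(a) We use a standard construction. If a finite Markov chain has a single closed class and that class is aperiodic, then the powers of its transition matrix converge geometrically to the matrix whose rows are the stationary distribution \cite[Ch.~4]{Seneta}. This applies to $\vR_{\bar\gamma}$ and $\vC_{\bar\gamma}^\T$, whose diagonals are positive when $\bar\gamma<1$. So for $\vA=\Pi\vW_{\bar\gamma}$, the powers $\vA^j=\vW_{\bar\gamma}^j-\vJ$, $j\ge1$, decay geometrically. Define
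\[
\norm{\vv}_W^2=2\norm{\vJ\vv}^2+2\sum_{j\ge0}\norm{\vA^j\Pi\vv}^2 .
\]
Then $\norm{\vv}\le\norm{\vv}_W\le\kappa\norm{\vv}$ for some $\kappa$, and $\norm{\Pi}_W=1$. With $\theta=\kappa^{-2}$,
\[
\norm{\vA\vv}_W^2=\norm{\Pi\vv}_W^2-2\norm{\Pi\vv}^2\le(1-2\theta)\norm{\Pi\vv}_W^2,
\]
so $\norm{\vA}_W\le1-\theta$. Hence $\Pi\vW_\gamma=(1-\gamma/\bar\gamma)\Pi+(\gamma/\bar\gamma)\vA$ has norm at most $1-\theta\gamma$.

(b) Taking norms in $\Pi=\Pi\vW_\gamma+\gamma(\vI-\vW)$ gives $1\le1-\theta\gamma+a\gamma$, that is, $\theta\le a$. A projection of norm one in an inner-product space is orthogonal, so $\norm{\vJ}_W\le1$. Therefore $\norm{\vu_W}/\sqrt n=\norm{\vJ}_2\le\kappa$. \qed

\section{Proof of Lemma \ref{Lem:gossip}}\label{Pf:gossip}
We again omit the subscript on $\Pi,\kappa,\theta,a$. Put $\chi=\kappa a/\theta$, so that $1\le\kappa\le\chi$ by Lemma~\ref{Lem:norm}(b).

Write $\vE-\alpha\vQ=(1-\alpha r)\vE+\alpha r(\vE-\vQ/r)$. Assumption~\ref{A:comp} and convexity of the squared norm give
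\begin{align*}
\EE\norm{\vQ^k-\vE^k}_F^2&\le C\,\EE\norm{\vE^k}_F^2+n\sigma^2s_k^2,\\
\EE\norm{\vE^k-\alpha\vQ^k}_F^2&\le(1-\omega)\EE\norm{\vE^k}_F^2+n\sigma_r^2s_k^2 .
\end{align*}
With $e=\tn{\vE}$, it follows from \eqref{scale} that
\begin{equation}\label{comp}
\tn{\vQ-\vE}\preceq\sqrt C\,e,\qquad \tn{\vE-\alpha\vQ}\preceq\sqrt{1-\omega}\,e .
\end{equation}

Denote the disagreement before mixing, the mixing step, and the compression error in that step by
\begin{gather*}
\vP=\Pi(\vZ+\vD),\qquad \vG=\gamma(\vI-\vW)(\vH+\vQ),\\
\vV=\gamma(\vI-\vW)(\vQ-\vE).
\end{gather*}
Since $\vH+\vQ=\vZ+\vD+(\vQ-\vE)$, relations \eqref{commute} and \eqref{gossip} yield
\begin{align}
\Pi\vZ^+&=\Pi\vW_\gamma\vP-\vV,\label{id1}\\
\vG&=\gamma(\vI-\vW)\vP+\vV,\label{id2}\\
(\vZ-\vH)^+&=(\vE-\alpha\vQ)-\vG.\label{id3}
\end{align}
Set
\begin{align*}
d&=\tn{\vD}, & t&=\tn{\Pi\vZ}_W+\kappa d,\\
h&=\gamma a\sqrt C\,e, & m&=\tn{\vG}+d .
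\end{align*}
Then $\tn{\vP}_W\le t$, and $\tn{\vV}_W\preceq\kappa h$ by \eqref{comp}. We take norms in the three identities in turn.

By \eqref{shift} and \eqref{id1}, $\sqrt\rho\,t\preceq(1-\theta\gamma)t+\kappa h+\kappa d$. Since $\sqrt\rho\ge\rho\ge1-\theta\gamma/2$,
\begin{equation}\label{t}
\theta\gamma\,t\preceq2\kappa(d+h).
\end{equation}
By \eqref{id2} and \eqref{t},
\begin{equation}\label{m}
m\preceq\gamma at+\kappa h+d\preceq3\chi(d+h).
\end{equation}
By \eqref{shift}, \eqref{id3} and \eqref{comp},
\[
\sqrt\rho\,e\le\sqrt\rho\,\tn{\vZ-\vH}+d\preceq\sqrt{1-\omega}\,e+m .
\]
Here $\sqrt\rho-\sqrt{1-\omega}\ge(\rho-1+\omega)/2\ge\omega/4$, so $\omega e\preceq4m$.

The hypothesis on $\gamma$ says that $\gamma a\sqrt C\le\omega/(48\chi)$. Therefore
\[
h\le\frac{\omega e}{48\chi}\preceq\frac{m}{12\chi}\preceq\frac{d+h}4,
\]
and so $d+h\preceq\frac43d$. Now \eqref{t} gives \eqref{gain1}. Since $\vZ^+-\vZ=\vD-\vG$, we have $\tn{\vZ^+-\vZ}\le m$, and \eqref{m} gives \eqref{gain2}. \qed

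\section{Proof of Lemma \ref{Lem:descent}}\label{Pf:descent}
Let $\vw=\Lambda\vu_R/(n\ol)$, so that $\vw^\T\vu_C=1$ and $\norm{\vu_C}\norm{\vw}\le N$. Put $\vv^k=\vw^\T\vY^k$ and $\vg^k=\nabla f(\oX^k)$. By \eqref{means}, $\oX^{k+1}=\oX^k-\ol\vv^k$. The decomposition $\vY=\vu_C\oY+\Pi_C\vY$ gives
\begin{align}
\vv&=\oY+\vw^\T\Pi_C\vY,\label{v}\\
\vY&=\vu_C\vv+(\vI-\vu_C\vw^\T)\Pi_C\vY.\label{Y}
\end{align}
By \eqref{means} and smoothness, $\norm{\oY^k-\vg^k}\le\frac L{\sqrt n}\norm{\Pi_R\vX^k}_F$. Thus \eqref{v} implies
\begin{equation}\label{err}
\norm{\vu_C}\,\tn{\vv-\vg}\le\xi+\eta .
\end{equation}

Since $\nabla f$ is $L$-Lipschitz and $\ol L\le\frac12$,
\begin{align*}
&f(\oX^{k+1})-f(\oX^k)\le-\ol\langle\vg^k,\vv^k\rangle+\tfrac{\ol}4\norm{\vv^k}^2\\
&\qquad=-\tfrac{\ol}2\norm{\vg^k}^2-\tfrac{\ol}4\norm{\vv^k}^2+\tfrac{\ol}2\norm{\vv^k-\vg^k}^2 .
\end{align*}
The PL condition and $1-\mu\ol\le\rho$ turn this into
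\[
\Omega_o^{k+1}+\tfrac{\ol}4\EE\norm{\vv^k}^2\le\rho\,\Omega_o^k+\tfrac{\ol}2\EE\norm{\vv^k-\vg^k}^2 .
\]
Multiply by $\rho^{K-k}$ and sum over $0\le k\le K$ to get
\[
\Omega_o^{K+1}+\tfrac{\ol}4\tn{\vv}^2\le\rho^{K+1}\Omega_o^0+\tfrac{\ol}2\tn{\vv-\vg}^2 .
\]
Both terms on the left are nonnegative. By \eqref{err}, we obtain \eqref{Obound} and also $\norm{\vu_C}\tn{\vv}\preceq\sqrt2(\xi+\eta)$. Finally, $\norm{\vI-\vu_C\vw^\T}_2\le1+N\le2N$, so \eqref{Y} gives \eqref{Ybound}. \qed

\section{Proof of Theorem \ref{Thm}}\label{Pf:Thm}
By \eqref{condg} and the choice of $\rho$, Lemma~\ref{Lem:gossip} applies to both $\vX$ and $\vY$. Lemma~\ref{Lem:descent} applies too, because Lemma~\ref{Lem:norm}(b) and \eqref{condl} give $\ol L\le\kappa_R\nu\hl L\le\frac1{15}$.

Let $y=\tn{\vY}$. Then $\tn{\vD_x}\le\hl y$, and by \eqref{gain2},
\[
\tn{\vD_y}\le L\tn{\vX^+-\vX}\preceq\frac{4\kappa_Ra_R}{\theta_R}\,\hl L\,y .
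\]
Applying \eqref{gain1} to each recursion and using \eqref{condl}, we find
\begin{align*}
\xi&\preceq\frac{3\nu\kappa_R}{\theta_R\gamma_x}\,\hl L\,y\le\frac y5,\\
\eta&\preceq\frac{3N\kappa_C}{\theta_C\gamma_y}\cdot\frac{4\kappa_Ra_R}{\theta_R}\,\hl L\,y\le\frac y5 .
\end{align*}
Hence \eqref{Ybound} gives
\[
y\preceq\frac{2\sqrt2+2}{5}\,y\le0.97\,y .
\]
Since $y$ is finite for each $K$, we conclude that $y=\mathcal O(c^{K/2})$. The same then holds for $\xi$ and $\eta$. Keeping only the term $k=K$ in $\xi^2$ and $\eta^2$ shows that $\Omega_c^K$ and $\Omega_g^K$ are $\mathcal O(c^K)$. By \eqref{Obound}, so is $\Omega_o^K$. \qed

\section{Proof of Corollary \ref{Cor}}\label{Pf:Cor}
The hypotheses of \cite[Theorem 1]{RCPP} include the five bounds
\begin{gather}
\gamma_x\le\frac{\theta_R\omega_x}{8\sqrt{Cd_{42}c_{24}}},\label{S1}\\
\gamma_y\le\frac{\theta_Ce_2d_{52}}{4e_1c_{32}d_{53}},\qquad
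\gamma_y\le\frac{\theta_C\omega_y^2e_1c_{32}}{16Ce_2d_{52}c_{35}},\label{S2}\\
\gamma_x\le\frac{\sqrt{M\norm{\vu_C}}}{2\sqrt{\norm{\vu_R}e_1c_{32}}}\,\theta_C\gamma_y,\label{S3}\\
\hl L\le\frac{\theta_R\gamma_x}{2\sqrt{c_2}\,(1-\theta_R\gamma_x)\sqrt{96E}\,\norm{\vu_C}}.\label{S4}
\end{gather}
In our notation, the constants defined in \cite{RCPP} satisfy
\begin{gather*}
c_2=\kappa_R^2,\quad c_{24}=2\kappa_R^2a_R^2,\quad c_{32}=3a_R^2,\quad d_{42}=36a_R^2,\\
c_{35}=4\kappa_C^2a_C^2,\quad d_{53}=12a_C^2,\quad e_1\ge2\kappa_C^2,\quad E=N/n .
\end{gather*}
The positive constants $e_2$ and $d_{52}$ will cancel.

Bound \eqref{S1} and the geometric mean of the two bounds in \eqref{S2} read
\[
\gamma_x\le\frac{\theta_R\omega_x}{8\sqrt{72C}\,\kappa_Ra_R^2},\qquad
\gamma_y\le\frac{\theta_C\omega_y}{8\sqrt{48C}\,\kappa_Ca_C^2},
\]
and these imply \eqref{condg}. Next, \eqref{S3} gives
\begin{equation}\label{S5}
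a_R\gamma_x\le\frac{\nu\,\theta_C\gamma_y}{\sqrt{24N}\,\kappa_C}.
\end{equation}
By Lemma~\ref{Lem:norm}(b), $\theta_R\le a_R$ and $\nu\le\kappa_C$, so $\theta_R\gamma_x\le1/\sqrt{24}$. Consequently $2\sqrt{96}\,(1-\theta_R\gamma_x)\ge2\sqrt{96}-4>15$, and \eqref{S4} yields
\[
\hl L\le\frac{\theta_R}{15\kappa_R}\cdot\frac{\gamma_x}{\sqrt N\,\nu}.
\]
The last factor is at most $\gamma_x/\nu$ because $N\ge1$. By \eqref{S5}, it is also at most $\theta_C\gamma_y/(4N\kappa_Ca_R)$. This proves \eqref{condl}.

Finally, $\ol\ge M\hl$ gives $1-\rho\ge2(1-\tilde\rho)$. So every $c\in(\tilde\rho,1)$ lies in $(\rho,1)$, and Theorem~\ref{Thm} applies. \qed

\end{document}
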